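# Discovering a Database from Similarity Scores with a Number of Queries Linear in Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity search service may answer a query with the $k$ nearest records (reply model) or with only the distance to the nearest record (score model). Altiparmak, Tosun and Ferhatosmanoglu showed that a grid of queries copies the database in either model, but their grid grows without bound as records get closer together. We remove this dependence with deterministic adaptive attacks. Let $N$ records lie in a known compact domain in an $n$-dimensional normed space with kissing number $\kappa$. In the score model, $O(n3^nN)$ queries recover the database exactly, in every norm. If scores have a known additive error bound $\varepsilon$, the same number recovers it to accuracy $O(n\varepsilon)$. If the norm is strictly convex and the domain is the closure of its interior, every attack that uses nearest-neighbor replies can be run on exact scores with only $O(nN)$ additional queries, and so $(\kappa+O(n))N$ scores suffice. In the reply model, $(\kappa+O(\sqrt\kappa))N/k$ queries suffice when at most $k$ records coincide. The previous bound for general norms, due to Black and So, was $2\kappa N$ for $k=1$. In both of our bounds that involve $\kappa$, the leading term is optimal on worst-case domains. We count queries only, not computation.

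## I. Introduction

The owner of a valuable database may offer similarity search over it and still wish to keep its contents from being copied. The natural measure of protection is the number of queries that copying takes. Altiparmak, Tosun and Ferhatosmanoglu [1] studied this number for two interfaces.

- *Reply Model.* A query $q$ returns $k$ records nearest to $q$, with ties broken arbitrarily.
- *Score Model.* A query $q$ returns the number $f(q)=\min_{y\in D}\|q-y\|$, where $D$ is the database. Nothing indicates which record attains the minimum.

Their main theorems discover a database in a box $\prod_i[l_i,u_i]\subset\mathbb R^n$ with

$$\prod_{i=1}^n\Big(\Big\lfloor\frac{u_i-l_i}{c_k/\sqrt n}\Big\rfloor+1\Big)\qquad\text{and}\qquad\prod_{i=1}^n\Big(\Big\lceil\frac{u_i-l_i}{\min\{c_1/4,\;c_1/(2n^{1/p})\}}\Big\rceil+1\Big)$$

probes, in the Euclidean reply model and the $\ell_p$ score model respectively [1, Corollary 2.1 and Theorem 3.3]. Here $c_k$ is the least distance from a record to its $k$th nearest neighbor, and the attacker needs a lower bound on it. A single tight group of records makes these counts arbitrarily large. This leaves two questions.

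- Can the cost in both models be bounded in terms of the number of records, regardless of their spacing?
- How much protection is gained by returning a score in place of a record?

We work with an arbitrary norm on $\mathbb R^n$ and a nonempty compact domain $K$ that contains the records and the queries. In the score model, $D$ is a set of $N\ge1$ points. In the reply model, there are $N\ge k$ distinguishable records, at most $k$ of which share a location. This is the condition $c_k>0$ of [1]. Our attacks know $K$, the norm and $k$, but neither $N$ nor $c_k$. They compute with exact real numbers and, unlike the grids of [1], choose each query after seeing the previous answer.

**Definition 1.1:** Let $P(\theta)$ be the largest number of unit vectors with pairwise distances at least $\theta$. The *kissing number* of the norm is $\kappa=P(1)$.

Comparing volumes gives $P(\theta)\le(1+2/\theta)^n$. Every norm has $\kappa\ge n^2+n$ [18]. Our results are as follows.

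1. In the reply model, $(1+\sqrt{\kappa+1})^2N/k$ queries suffice, and $(\kappa+1)N$ suffice for $k=1$ (Theorem 2.1). When $k$ divides $N-1$, some domain requires $\kappa(N-1)/k-1$ queries (Theorem 2.2).
2. In the score model, $6(n+2)3^nN$ queries suffice for every norm and every compact domain. Additive errors in the scores affect the accuracy but not this count (Theorem 3.1 and Corollary 3.1).
3. Suppose the norm is strictly convex and $K$ is the closure of its interior. Then exact scores can replace nearest-neighbor replies at a total additional cost of $O(nN)$ queries, which is the best possible order for deterministic attacks (Theorems 4.1 and 4.2). In particular, for a box under $\ell_p$ with $1<p<\infty$, the bound of [1, Theorem 3.3] can be replaced by
$$(\kappa+n+2\sqrt n+3)\,N .$$

For example, take $1000$ records in the Euclidean unit square with $c_1=10^{-3}$. The score grid has about $1.6\cdot10^7$ probes. The last bound is below $14{,}000$, and it does not change as $c_1$ decreases.

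### A. Related Work

**Discovery from Nearest Neighbors.** For $k=1$, Dickerson, Eppstein and Goodrich [4] obtained $O(N)$ queries in the plane. Har-Peled, Kumar, Mount and Raichel [9, Observation 3.3] obtained $O(N)$ in every fixed Euclidean dimension. The closest work is by Black and So [3, Theorem 1.2]. They proved an upper bound of $2\kappa N$ for all norms and compact domains, using $2N$ rounds, and a lower bound of $\lfloor N/2\rfloor(\kappa-1)$ on a worst-case domain. Our bounds close this gap asymptotically and extend to all $k$, at the price of more rounds. Special domains such as the Boolean cube allow fewer queries [14], [2]. Yan et al. [20] study the crawling of location-based services through $k$-NN queries, and Sheng et al. [16] give optimal crawlers for range-query interfaces.

**Discovery from Distances.** The planar algorithm of [4] also works from distances, provided each answer carries a label identifying the nearest record. Prabhu and Woodruff [14] treat unlabeled Hamming distances to a subset of the Boolean cube, with an extra symbol allowed in queries. Moran and Nesterova [11] study the location of a single point from approximate distances. We know of no earlier bound for the score model in general dimension that is linear in $N$ and independent of the spacing.

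**Techniques.** The scheme in Section II extends the farthest-uncovered-point rule of [9]. Its analysis is a bounded-overlap argument of Besicovitch type [7], [3]. Section III uses the upper envelope from Lipschitz optimization [13], [17]. It also groups radii into classes of nearly equal size, as is done for arrangements of homothets [12]. The idea of proposing a point from coinciding measurements and then testing it, used in Section IV, appears in polytope probing [5] and unlabeled trilateration [8]. The number $2n+1$ in that section comes from a covering argument familiar in embedding theory [15].

Section II treats the reply model and Section III the score model. Section IV compares the two, and Section V concludes. Throughout, $B(q,r)$ denotes the open ball, which is empty for $r\le0$.

## II. Discovery in the Reply Model

All our packing arguments use the following standard inequality, which also underlies [3, Lemma 2.2].

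**Lemma 2.1:** For nonzero vectors $a,b$,
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\ \ge\ \frac{\|a-b\|-\big|\|a\|-\|b\|\big|}{\min\{\|a\|,\|b\|\}} .$$

*Proof:* Assume $\|a\|\ge\|b\|$, and let $\hat a,\hat b$ be the two unit vectors. Apply the triangle inequality to $a-b=(\|a\|-\|b\|)\hat a+\|b\|(\hat a-\hat b)$. ■

### A. Greedy Scheme

The attacker keeps the set $X$ of discovered records and a compact set $U$ that contains all other records. Fix an integer $1\le t\le k$. Let $\rho(x)$ be the distance from $x$ to its $t$th nearest record in the current $X$. After the first query, $\rho$ is finite and continuous, and it can only decrease as $X$ grows. The scheme is given in Figure 1.

```
X = ∅;  U = K;  q = any point of K
repeat
    send q and add the k returned records to X
    s = largest distance from q to a returned record
    U = U \ B(q, s)
    if U is empty, return X
    q = a point of U that maximizes ρ
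until ρ(q) = 0
if t < k, send every point of U and add the replies to X
return X
```

Fig. 1. Greedy scheme for the reply model

**Lemma 2.2:** If the loop in Figure 1 ends, the algorithm discovers every record.

*Proof:* A reply contains all records in $B(q,s)$, so every undiscovered record stays in $U$. When the loop ends, each point of $U$ holds at least $t$ discovered records, and hence $U$ is finite. If $t=k$, these points hold no other records. If $t<k$, a query at such a point returns all the records located there, since there are at most $k$. ■

**Theorem 2.1:** For every norm and compact domain, the algorithm in Figure 1 sends at most
$$\frac{(\kappa+1)N}{t}+\frac{N}{k-t+1}$$
queries. For a suitable $t$, this is at most $(1+\sqrt{\kappa+1})^2N/k$. For $k=1$, the algorithm sends at most $(\kappa+1)N$ queries.

*Proof:* We bound every finite initial part of the run, which also proves termination. Call a query in the loop *productive* if it returns at least $k-t+1$ new records. The first query is productive, and there are at most $N/(k-t+1)$ productive queries.

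Let $q_i$ be an unproductive query in the loop, and let $\rho_i>0$ be the value of $\rho(q_i)$ when it was selected. Its reply contains at least $t$ records that were already known. The radius $s_i$ of the removed ball is therefore at least $\rho_i$. Charge $q_i$ to $t$ previously known records within distance $\rho_i$ of it. Charge each query sent after the loop to $t$ records located at the query point.

Fix a record $y$. At most one query charged to $y$ is located at $y$, because an unproductive query removes its own center from $U$ and the queries after the loop are distinct points of $U$. Let $q_i,q_j$, with $i<j$, be charged to $y$ and not located at $y$. Since $U$ and $\rho$ only decrease, $\rho_j\le\rho_i$. Since $q_j$ was still in $U$,
$$\|q_i-q_j\|\ge s_i\ge\rho_i\ge\max\{\|q_i-y\|,\|q_j-y\|\}.$$
By Lemma 2.1, the unit vectors from $y$ toward these queries are pairwise at distance at least $1$. So $y$ is charged at most $\kappa+1$ times, and the first bound follows.

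Put $\sigma=\sqrt{\kappa+1}$ and $t=k+1-\lceil k/(1+\sigma)\rceil$. Then $t>k\sigma/(1+\sigma)$ and $k-t+1\ge k/(1+\sigma)$, which gives $(1+\sigma)^2N/k$.

If $k=1$, no queries follow the loop, and a charged record is at distance exactly $\rho_i>0$ from $q_i$. Each record is then charged at most $\kappa$ times. ■

### B. Lower Bound

Every domain requires $N/k$ queries, so Theorem 2.1 has the optimal order in each fixed dimension. To show that the factor $\kappa$ is also needed, we modify the construction of [3, Theorem 2.3]. We hide a single record among all copies of the kissing configuration, and we thicken the domain for use in Section IV.

**Theorem 2.2:** For every norm and every $N=hk+1$ with $h\ge1$, there is a compact domain on which a deterministic attack needs at least $\kappa h-1$ queries, even if it knows $N$. A randomized attack with at most $Q$ queries succeeds on some database with probability at most $(Q+1)/(\kappa h)$. If the norm is strictly convex, the domain can be chosen to be the closure of its interior.

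*Proof:* Let $w_1,\dots,w_\kappa$ be unit vectors with pairwise distances at least $1$. Put
$$Z=\{x:\ \|x\|\le1,\ \text{and }\|x-w_i\|<\|x\|\text{ for at most one }i\}.$$
This set is compact and contains $0$ and every $w_i$. Choose $z_1,\dots,z_h$ at pairwise distances at least $4$, and let $K=\bigcup_j(z_j+Z)$. Place $k$ records at each $z_j$, and one extra record at one of the $\kappa h$ positions $z_j+w_i$.

The default reply to a query in $z_j+Z$ consists of the $k$ records at $z_j$. It is valid for all but at most one position of the extra record, and the database gives it whenever it is valid. Run a deterministic attack for at most $Q$ queries against default replies. All but at most $Q$ positions produce this same transcript, so the attack is correct for at most $Q+1$ positions. This proves the deterministic bound. Averaging over a uniformly random position proves the randomized bound.

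Now let the norm be strictly convex. We claim that $\|\tau w_i-w_j\|>\tau$ for $0\le\tau<1$ and $j\ne i$. Otherwise,
$$1\le\|w_i-w_j\|\le\|(1-\tau)w_i\|+\|\tau w_i-w_j\|\le1 .$$
Equality in the triangle inequality makes $w_j$ parallel to $w_i$. Hence $w_j=-w_i$, which contradicts $\|w_i-w_j\|=1$. The claim shows that $\tau w_i$ is interior to $Z$. So the closure of the interior of $Z$ contains $0$ and every $w_i$, and it can be used in place of $Z$. ■

A nearest record determines the score, so the case $k=1$ of Theorem 2.2 also holds in the score model.

## III. Discovery in the Score Model

A score generally does not locate a record, so the attacker cannot compute $\rho$. It does certify an empty ball, and it bounds $f$ from above everywhere. We show that these two facts are enough.

We allow the database to round or perturb its scores. The answer $a$ to a query $q$ may be any number with $|a-f(q)|\le\varepsilon$, where $\varepsilon\ge0$ is known. The model of [1] is the case $\varepsilon=0$.

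### A. Envelope Scheme

Fix $0<\gamma\le1/2$ and put $\delta=16\varepsilon/\gamma$. The scheme in Figure 2 maintains an upper bound $F$ on $f$. Among the points not yet ruled out, it always queries one at which $F$ is largest.

```
U = K;  F = +∞;  q = any point of K
repeat
    a = score(q)
    U = U \ B(q, a − ε)
    F(x) = min{ F(x), a + ε + ‖x − q‖ }  for all x
    q = a point of U that maximizes F
until F(q) ≤ δ
return U
```

Fig. 2. Envelope scheme for the score model

**Lemma 3.1:** If the algorithm in Figure 2 stops, its output satisfies $D\subseteq U\subseteq\{x:f(x)\le\delta\}$. In particular, $U=D$ when $\varepsilon=0$.

*Proof:* Since $a-\varepsilon\le f(q)$, no record is ever removed. So $U$ is nonempty and compact, and the continuous function $F$ has a maximizer on it. Since $f(x)\le f(q)+\|x-q\|\le a+\varepsilon+\|x-q\|$, we always have $f\le F$. At the end, $F\le\delta$ on $U$. ■

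### B. Number of Queries

Number the queries $q_0,q_1,\dots$ and put $r_j=f(q_j)$. For $j\ge1$, let $M_j$ be the value of $F(q_j)$ when $q_j$ was selected. Since $U$ and $F$ only decrease,
$$M_1\ge M_2\ge\cdots,\qquad M_j>\delta,\qquad r_j\le M_j .$$
For the analysis, assign each $q_j$ with $j\ge1$ to one of its nearest records. Call $q_j$ *near* if $r_j<M_j/4$, and *far* otherwise.

The scores of far queries follow the monotone sequence $M_j$ up to a constant factor. The next lemma shows that the near queries of a single record have decreasing scores as well.

**Lemma 3.2:** Let $q_i,q_j$, with $1\le i<j$, be assigned to the same record. Then

(a) $\|q_i-q_j\|\ge r_i-2\varepsilon$;

(b) if $q_j$ is near, then $r_i>M_j/4>\max\{r_j,\delta/4\}$.

*Proof:* Let $a_i$ be the answer to $q_i$. The point $q_j$ was not removed, so $\|q_i-q_j\|\ge a_i-\varepsilon\ge r_i-2\varepsilon$. This proves (a).

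The common record gives $\|q_i-q_j\|\le r_i+r_j$. Hence
$$M_j\le a_i+\varepsilon+\|q_i-q_j\|\le 2r_i+r_j+2\varepsilon .$$
If $q_j$ is near, then $2r_i>\frac34M_j-2\varepsilon\ge\frac12M_j$, because $M_j>\delta\ge8\varepsilon$. This proves (b). ■

**Theorem 3.1:** For every norm, every compact domain and every $\varepsilon\ge0$, the algorithm in Figure 2 stops after at most
$$1+N+(3/\gamma+3)\,P(1-\gamma)\,N$$
queries.

*Proof:* Consider any finite initial part of the run, and fix a record $y$. Set aside the last near query assigned to $y$, if there is one. We split the other queries assigned to $y$ into at most $3/\gamma+3$ classes such that, within each class,
$$r_i>\delta/4\ \text{ for all }i,\qquad r_j\le(1+\gamma/2)\,r_i\ \text{ for }i<j. \tag{1}$$

By Lemma 3.2(b), the remaining near queries form one such class.

A far query has $r_j/M_j\in[1/4,1]$, so $r_j>\delta/4$. Cover $[1/4,1]$ by $L$ intervals whose endpoints have ratio $1+\gamma/2$. Since $\ln(1+\gamma/2)\ge\gamma/(2+\gamma)$ and $\gamma\le1/2$, we can take
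$$L\le(2/\gamma+1)\ln4+1\le3/\gamma+2 .$$
Classify each far query by an interval containing $r_j/M_j$. For $i<j$ in the same class,
$$r_j\le(1+\gamma/2)\,r_iM_j/M_i\le(1+\gamma/2)\,r_i .$$
Thus (1) holds in every class.

Now take $i<j$ in one class. Both $r_i$ and $r_j$ exceed $\delta/4=4\varepsilon/\gamma$. So they are positive, and $2\varepsilon/r_i$ and $2\varepsilon/r_j$ are at most $\gamma/2$. Put $w_i=(q_i-y)/r_i$, and apply Lemmas 2.1 and 3.2(a). If $r_j\le r_i$, then
$$\|w_i-w_j\|\ge\frac{r_i-2\varepsilon-(r_i-r_j)}{r_j}\ge1-\frac\gamma2 .$$
If $r_j>r_i$, then by (1),
$$\|w_i-w_j\|\ge\frac{r_i-2\varepsilon-(r_j-r_i)}{r_i}\ge1-\gamma .$$
Each class therefore has at most $P(1-\gamma)$ members. Summing over the classes and the records, and adding $q_0$ and the queries set aside, gives the bound. It holds for every initial part of the run, so the algorithm stops. ■

We say that the database is discovered *to accuracy $\delta$* when the conclusion of Lemma 3.1 holds. Accuracy $0$ is exact discovery.

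**Corollary 3.1:** On every compact domain, scores with additive error at most $\varepsilon$ allow discovery

(a) to accuracy $16(n+1)\varepsilon$ with at most $6(n+2)3^nN$ queries, in every norm;

(b) to accuracy $32\varepsilon$ with at most $10\cdot5^nN$ queries, in every norm;

(c) to accuracy $64\varepsilon$ with at most $16\kappa N$ queries in $\ell_\infty$, where $\kappa=3^n-1$.

*Proof:* In each case we use $1+N\le2N$.

For (a), take $\gamma=1/(n+1)$. Then $P(1-\gamma)\le(3+2/n)^n\le e^{2/3}3^n<2\cdot3^n$. The count is at most $2N+(3n+6)(2\cdot3^n-1)N$.

For (b), take $\gamma=1/2$ and use $P(1/2)\le5^n$.

For (c), take $\gamma=1/4$ and divide $[-1,1]^n$ into $3^n$ cubes of side $2/3$. Each cube contains at most one point of a $3/4$-separated set, and the central cube contains no unit vector. So $\kappa\le P(3/4)\le3^n-1$. The nonzero vectors of $\{-1,0,1\}^n$ give equality throughout. ■

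Apply Theorem 2.2 to $\ell_\infty$ with exact scores and $N\ge2$. It shows that, on worst-case domains, (c) is optimal up to an absolute constant. It also shows that (a) is within a factor $O(n)$ of the best bound valid for all norms.

## IV. Comparison of the Two Models

In this section scores are exact and $k=1$. For strictly convex norms we show that an attacker can compute the replies from scores, paying only once for each record.

The difficulty is that scores are unlabeled. The method of [1] forces several probes to measure the same record by placing them within a fraction of $c_1$ of each other. We do not know $c_1$, so we store all measurements and let their coincidences propose records.

### A. Choosing Sample Points

The *bisector* of two distinct points is the set of points equidistant from them. It is closed. The next lemma implies that it has measure zero when the norm is strictly convex.

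**Lemma 4.1:** Let the norm be strictly convex and let $R\ge1$. Call $(y,z)$ *admissible* if $\|y\|,\|z\|\le R$ and $\|y-z\|\ge1/R$. There are constants $\beta,C_R>0$ such that, for every admissible pair and every $0<\eta<\beta$, the set
$$A=\big\{x:\ \|x\|\le R,\ \big|\|x-y\|-\|x-z\|\big|\le\eta\big\}$$
has volume at most $C_R\,\eta$.

*Proof:* Put
$$g(x)=\|x-y\|-\|x-z\|,\qquad \psi(x)=\min\{\|x-y\|,\|x-z\|\}-\Big\|x-\frac{y+z}2\Big\| .$$
By strict convexity, $g(x)=0$ implies $\psi(x)>0$. So $\max\{|g(x)|,\psi(x)\}$ has a positive minimum $\beta$ over the compact set of triples with $\|x\|\le R$ and $(y,z)$ admissible. Every $x\in A$ then has $\psi(x)\ge\beta$.

Fix $x\in A$, and put $v=z-y$ and $\phi(\tau)=\|x+\tau v-y\|$. The function $\phi$ is convex, so $g(x+\tau v)=\phi(\tau)-\phi(\tau-1)$ is nondecreasing in $\tau$. Both $\phi(0)$ and $\phi(-1)$ exceed $\phi(-1/2)$ by at least $\beta$. For $0\le\tau\le1/2$, convexity gives
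$$\phi(\tau)\ge\phi(0)+2\beta\tau,\qquad\phi(\tau-1)\le\phi(-1)-2\beta\tau .$$
Hence $g(x+\tau v)-g(x)\ge4\beta\min\{\tau,1/2\}$ for all $\tau\ge0$. If $x+\tau v\in A$, the left side is at most $2\eta<2\beta$, and so $\tau\le\eta/(2\beta)$.

Thus $A$ meets each line parallel to $v$ in a set of diameter at most $R\eta/\beta$. Since $A$ lies in a fixed ball, Fubini's theorem finishes the proof. ■

For the rest of the paper, put
$$m=\begin{cases}n&\text{for }\ell_p\text{ with }1<p<\infty,\\ 2n+1&\text{for any other strictly convex norm.}\end{cases}$$

**Lemma 4.2:** Let the norm be strictly convex. Suppose that at step $j=1,2,\dots$ we are given a nonempty open set $G_j$ and a finite set $C_j$, we choose $x_j\in G_j$, and we are then given a number $b_j\ge0$. There is a deterministic rule for choosing $x_j$ such that

(i) the points of $C_j$ have distinct distances from $x_j$;

(ii) any $m$ of the spheres $\Sigma_j=\{y:\|y-x_j\|=b_j\}$, with distinct indices, have a finite intersection.

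*Proof:* We treat the two values of $m$ separately.

*(1) Any strictly convex norm, $m=2n+1$.* Call an $m$-tuple of points *bad* if it lies in one bisector. Fix an integer $R\ge1$ and a small $\eta>0$. There is a list of $O(\eta^{-2n})$ admissible pairs such that every admissible pair is within $\eta/2$ of a listed pair in both components.

Suppose $m$ points of norm at most $R$ lie in the bisector of an admissible pair. Then they all lie in the set $A$ of Lemma 4.1 for one listed pair. Such tuples have outer measure $O(\eta^{-2n}\eta^{m})=O(\eta)$. Letting $\eta\to0$ and taking the union over $R$ shows that the bad tuples form a null set.

An infinite sequence of independent standard Gaussian points is therefore almost surely dense, free of repetitions, and free of bad tuples with distinct indices. Fix one such sequence in advance. At step $j$, remove from $G_j$ the bisectors of pairs in $C_j$. A nonempty open set remains, and we choose the first unused term of the sequence in it. Then (i) holds, and any $m$ spheres have at most one common point.

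*(2) The $\ell_p$ norm, $m=n$.* For a finite index set $I$, put $Z_I=\bigcap_{i\in I}\Sigma_i$, with $Z_\emptyset=\mathbb R^n$. These sets are definable, with real parameters, in the real exponential field, which is o-minimal [19]. We use three facts about definable sets [6, Chapter 4, §1]:

- A nonempty set is finite exactly when it has dimension $0$.
- The dimension of a finite union is the largest dimension of its members.
- $\dim(\overline W\setminus W)<\dim W$ for nonempty $W$.

We maintain $\dim Z_I\le n-|I|$ for all $I$ with $|I|\le n$, which gives (ii). At step $j$, let $E$ be a countable set that contains $C_j$ and a dense subset of each $Z_I$ with $I\subseteq\{1,\dots,j-1\}$. Choose $x_j\in G_j$ outside the bisectors of all pairs in $E$. This is possible because their union is null, and it gives (i).

Suppose that, for some such $I$ with $|I|<n$, the set $Y=Z_I\cap\Sigma_j$ has dimension $n-|I|\ge1$. Put $W=Z_I\setminus Y$. The set $Y\cap\overline W$ is contained in $\overline W\setminus W$, so its dimension is less than $n-|I|$. Hence $Y\setminus\overline W=Z_I\setminus\overline W$ has dimension $n-|I|$.

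This set is infinite and relatively open in $Z_I$, so it contains two points of $E$. Both are at distance $b_j$ from $x_j$, which contradicts the choice of $x_j$. Therefore $\dim Y\le n-|I|-1$. ■

### B. Simulating Replies with Scores

The procedure in Figure 3 answers one reply query. Between calls it keeps the set $X$ of verified records, the stored spheres and the vote counts. Initially $X$ is empty, no spheres are stored and all counts are zero. Put $\nu=\lceil\sqrt m\rceil$ and $\operatorname{dist}(q,\emptyset)=\infty$.

```
reply(q):
    a = score(q)
    while a < dist(q, X)
        G = interior(K) ∩ B(q, (dist(q, X) − a)/2)
        C = points of K lying on at least m stored spheres
        choose x in G by Lemma 4.2
        b = score(x)                              // sample
        store the sphere with center x and radius b
        if some z in C has ‖x − z‖ = b
            votes[z] = votes[z] + 1
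            if votes[z] = ν
                if score(z) = 0, add z to X       // test
    return a point of X at distance a from q
```

Fig. 3. Answering a reply query from scores

**Theorem 4.1:** Let the norm be strictly convex and let $K$ be the closure of its interior. The procedure in Figure 3 correctly answers any adaptive sequence of $Q$ nearest-neighbor queries with at most
$$Q+(m+2\sqrt m+2)\,N$$
score queries in total.

*Proof:* The set $G$ is open, and it is nonempty because $q$ lies in the closure of the interior of $K$. The set $C$ is finite by Lemma 4.2(ii). By Lemma 4.2(i), each sample votes for at most one point.

Only points with score $0$ enter $X$, so $X\subseteq D$. When the loop ends, $a\ge\operatorname{dist}(q,X)\ge f(q)=a$. The returned point therefore exists and is a nearest record. It remains to count the samples and the tests, which also proves termination.

*Samples.* For $x\in G$,
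$$f(x)\le a+\|x-q\|<\operatorname{dist}(q,X)-\|x-q\|\le\operatorname{dist}(x,X).$$
So no nearest record of $x$ is in $X$ when $x$ is sent. Assign each sample to one of its nearest records. Call the first $m$ samples assigned to a record *early*.

After its $m$ early samples, a record $y$ lies on $m$ stored spheres and belongs to $C$. Each further sample assigned to $y$ has $\|x-y\|=b$, so it votes for $y$. On its $\nu$th vote, $y$ enters $X$, and no later sample is assigned to it. Over all calls there are thus at most $(m+\nu)N$ samples.

*Tests.* No point is tested twice, so at most $N$ tests succeed. A failed test requires $\nu$ votes for a point outside $D$. Only early samples can cast such votes, and there are at most $mN$ early samples. So at most $mN/\nu$ tests fail.

The total is at most $Q+(m+\nu+1+m/\nu)N\le Q+(m+2\sqrt m+2)N$. ■

**Corollary 4.1:** Under the hypotheses of Theorem 4.1, a deterministic attack discovers the database with at most $(\kappa+m+2\sqrt m+3)N$ scores. For every strictly convex norm and every $N\ge2$, some domain satisfying these hypotheses requires $\kappa(N-1)-1$ scores.

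*Proof:* Run Figure 1 with $k=1$, and answer its queries by Figure 3. The upper bound follows from Theorems 2.1 and 4.1, and the lower bound is Theorem 2.2. ■

Since $\kappa\ge n^2+n$, the ratio of these two bounds tends to $1$ as $n$ and $N$ grow.

### C. The Protection Gained by Returning Scores

The additional cost in Theorem 4.1 cannot be avoided. We use Hurewicz's theorem [10, Theorem VI 7] in the following form: a continuous real function on a compact metric space of finite topological dimension $e\ge1$ has a level set of dimension at least $e-1$.

**Theorem 4.2:** For any norm and any $K$ with nonempty interior, a deterministic attack needs at least $nN$ scores in the worst case, even if it knows $N$. This already holds for a family of databases that can be discovered with $N$ replies.

*Proof:* Choose $N$ closed $n$-dimensional cubes in $K$ whose diameters are all smaller than the least distance between two of them. Consider the databases with one record in each cube. One reply query in each cube discovers such a database.

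The family is a product of $N$ cubes, so it has dimension $nN$. For a fixed query, the score is a continuous function on this product. By Hurewicz's theorem, an adversary can answer each query so that the compact set of consistent databases loses at most one dimension. After fewer than $nN$ queries, this set has positive dimension and so contains more than one database. ■

Every deterministic simulation must therefore add at least $(n-1)N$ queries in the worst case. For $\ell_p$ with $1<p<\infty$, Theorem 4.1 adds at most $(n+2\sqrt n+2)N$, so its leading term is optimal.

The comparison also holds on each individual domain. Let $\mathsf R_K(N)$ and $\mathsf S_K(N)$ be the optimal worst-case numbers of replies and of scores for deterministic discovery of $N$ points in $K$.

**Corollary 4.2:** Under the hypotheses of Theorem 4.1,
$$\max\{\mathsf R_K(N),\,nN\}\ \le\ \mathsf S_K(N)\ \le\ \mathsf R_K(N)+(m+2\sqrt m+2)N .$$
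Hence $\mathsf S_K(N)=\Theta(\mathsf R_K(N)+nN)$, with absolute constants.

*Proof:* A reply determines the score, so $\mathsf R_K(N)\le\mathsf S_K(N)$. The other inequalities are Theorems 4.2 and 4.1. ■

## V. Conclusion

In both models of [1], an adaptive attacker can copy a database with a number of queries that is linear in its size and independent of the spacing of its records. Returning $k$ records divides the worst-case cost by about $k$. For a strictly convex norm on a domain that is the closure of its interior, returning an exact score in place of the nearest record costs the attacker only $O(n)$ more queries per record. Rounding the scores limits the accuracy of the copy, but an approximate copy still takes only linearly many queries, in every norm.

Several questions remain. For $\ell_1$, and for general norms on arbitrary compact domains, the worst-case cost per record in the score model lies between about $\kappa$ and $O(n3^n)$, and we do not know whether $O(\kappa)$ always suffices. The lower bounds involving $\kappa$ use specially constructed domains, so they do not determine the dependence on $n$ for a box. Finally, we have not bounded the computation needed to select the queries, and we have not tried to reduce the number of rounds.
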